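# Single-Timescale Stochastic Minimax Optimization below $\varepsilon^{-3}$, and the Parametric Rate for Nonlinear TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal-difference (TD) learning with a smooth nonlinear value model is a stochastic nonconvex-strongly-concave minimax problem. Qiu, Yang, Wei, Ye and Wang solved such problems with $O(\varepsilon^{-3})$ samples, using one sample per step. The best bound now known, $O(\kappa^{3/2}L\sigma\Delta\varepsilon^{-3})$, is optimal in the worst case. With no further assumption, we replace the factor $\Delta/\varepsilon$ in this bound by a *descent length* $\Lambda(\varepsilon)\le\Delta/\varepsilon$, which measures the nearly critical values of the primal function. Up to a start-up cost, a single-loop, one-sample algorithm reaches primal and dual accuracy $\varepsilon$ with
$$O\big((\kappa^{3/2}L\sigma\Lambda(\varepsilon)+\kappa^2\sigma^2)\,\varepsilon^{-2}\big)$$
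samples in expectation. It does not know $\Lambda$, and it stops by itself. Both terms are optimal. The descent length is bounded for analytic problems on compact semialgebraic sets. Hence TD learning with tanh, sigmoid, softplus or GELU networks takes $O(\varepsilon^{-2})$ samples and gradient evaluations in a single pass, even in the presence of degenerate saddle points and spurious local minima.

## 1 Introduction

Policy evaluation estimates the value function of a fixed policy from observed transitions. For nonlinear value models, Bhatnagar et al. (2009) proposed minimizing a mean squared projected Bellman error (MSPBE). By duality (Wai et al., 2019), this is an instance of
$$\min_{\theta\in\Theta}\max_{\omega\in\Omega}\ \big\{F(\theta,\omega):=\mathbb E_{\xi\sim\mathcal D}f(\theta,\omega;\xi)\big\},\tag{1}$$
where $F$ is nonconvex in $\theta$ and strongly concave in $\omega$ (NCSC).

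Qiu et al. (2020) gave a single-loop, single-timescale method for (1) that reads one sample per step. It needs $O(\varepsilon^{-3})$ samples in a metric that controls both variables. Later work reduced the dependence on the condition number $\kappa$ to $O(\kappa^{3/2}\varepsilon^{-3})$ (H. Zhang et al., 2026). This matches the lower bound of S. Zhang et al. (2026), which builds on Arjevani et al. (2023).

The worst-case exponent is therefore settled. However, the lower bounds use a new function for each $\varepsilon$, built to lose its value along a very long slope of size about $\varepsilon$. A given policy evaluation problem need not have such slopes. This leads to the following question.

*Can a single-loop, one-sample method keep the optimal worst-case guarantee for (1), and yet solve nonlinear TD learning at the rate $\varepsilon^{-2}$ of estimating a mean?*

We show that it can. There are three contributions.

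- **An adaptive bound.** Under assumptions implied by those of Qiu et al., Theorem 1 replaces $\Delta/\varepsilon$ by the descent length $\Lambda(\varepsilon)$. Its worst case has the optimal leading term $\kappa^{3/2}L\sigma\Delta\varepsilon^{-3}$. Theorem 2 gives the corresponding time-averaged rate.
- **Smaller exponents.** With compact sublevel sets, the same algorithm needs $O(\varepsilon^{-2})$ samples on subanalytic problems. It needs $O(\varepsilon^{-2-(d-1)/(k-1)})$ samples when the primal function is $C^k$ on a polyhedron in $\mathbb R^d$. Both cases apply to nonlinear TD learning (Theorem 3 and Corollary 4).
- **Optimality.** For every value of the descent length, both terms of the bound are necessary for randomized algorithms (Theorem 5).

| Paper | General bound | Bound for analytic problems | Metric | Single loop |
|---|---|---|---|---|
| Luo et al. (2020) | $O(\kappa^3\varepsilon^{-3})$ | same | primal | no |
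| Qiu et al. (2020) | $O(\varepsilon^{-3})$, $\kappa$ hidden | same | primal and dual | yes |
| Huang et al. (2022) | $\tilde O(\kappa^{9/2}\varepsilon^{-3})$ | same | primal | yes |
| H. Zhang et al. (2026) | $O(\kappa^{3/2}\varepsilon^{-3})$ | same | Moreau envelope, game | yes |
| This paper | $O((\kappa^{3/2}\Lambda(\varepsilon)+\kappa^2)\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ | primal and dual | yes |

*Table 1. Sample complexity of variance-reduced methods for (1). One always has $\Lambda(\varepsilon)\le\Delta/\varepsilon$.*

**Related Work.** The closest precedent for the exponent 2 is Fatkhullin et al. (2022). For minimization under a global inequality $\|\nabla J\|^\alpha\gtrsim J-J^*$, their variance-reduced method reaches function gap $\epsilon$ with $O(\epsilon^{-2/\alpha})$ samples. That inequality makes every stationary point a global minimizer, and the method is tuned to $\alpha$. We need neither property. Local Łojasiewicz inequalities give fast rates for deterministic gradient descent (Josz, 2023) and exponent-dependent asymptotic rates for SGD (Tadić, 2015). Khan and Xu (2026) use such an inequality on the dual side, to relax strong concavity.

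In dimension $d$, uniform convergence of gradients (Mei et al., 2018) shows that $\tilde O(d\varepsilon^{-2})$ stored samples suffice statistically. The empirical problem must then be solved by repeated passes. Our bounds also count all gradient evaluations, and no sample is stored. For nonlinear TD learning on Markovian data, Wang et al. (2021) proved an $\tilde O(\varepsilon^{-4})$ bound.

Several ingredients are borrowed:

- The gradient estimator is that of Cutkosky and Orabona (2019). With a constant step and weights of order $1/t$, it is essentially ROOT-SGD (Li et al., 2022).
- Contraction of successive increments appears in Nguyen et al. (2017) and Luo et al. (2020).
- The moving proximal center comes from J. Zhang et al. (2020), and normalized steps from Fang et al. (2018).
- Bounding length by the integral of an inverse slope is due to Łojasiewicz and Kurdyka; see Kurdyka (1998) and Bolte et al. (2010).

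**Notation.** Norms are Euclidean. For a closed convex set $Z$, $\mathcal P_Z$ is the projection and $N_Z$ the normal cone. Superscripts $\theta$ and $\omega$ denote the two blocks of a vector. Unless stated otherwise, $c$ and $C$ are positive universal constants.

## 2 Policy Evaluation with Smooth Value Models

Fix a policy and a discount factor $\beta\in[0,1)$. A sample $\xi=(s,r,s')$ consists of a stationary state, a reward and the next state. The model is $V_\theta(s)=V(\theta,x(s))$, with features $x(s)$ in a compact set $\mathcal X$. Define
$$\mathsf{td}_\theta=r+\beta V_\theta(s')-V_\theta(s),\qquad B_\theta=\mathbb E[\mathsf{td}_\theta\nabla V_\theta(s)],\qquad K_\theta=\mathbb E[\nabla V_\theta(s)\nabla V_\theta(s)^\top].$$
As usual, $\Theta$ is compact and convex, $|r|\le r_{\max}$, and $K_\theta\succeq\mu I$ on $\Theta$. The objective is
$$\mathrm{MSPBE}(\theta)=\tfrac12B_\theta^\top K_\theta^{-1}B_\theta .$$
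It equals $\max_{\omega\in\Omega}F(\theta,\omega)$ for
$$f(\theta,\omega;\xi)=\mathsf{td}_\theta\,\langle\nabla V_\theta(s),\omega\rangle-\tfrac12\langle\nabla V_\theta(s),\omega\rangle^2 .$$
Here $\Omega$ is a centered ball of radius at least $\mu^{-1}\sup|\mathsf{td}_\theta|\,\|\nabla V_\theta(s)\|$. Such a ball contains every maximizer $K_\theta^{-1}B_\theta$, and its radius can be chosen without knowing the transition law.

## 3 Problem Formulation

We treat (1) for arbitrary nonempty closed convex sets $\Theta\subseteq\mathbb R^d$ and $\Omega\subseteq\mathbb R^{d'}$. Write $Z=\Theta\times\Omega$ and $z=(\theta,\omega)$, and fix a starting point $z_0=(\theta_0,\omega_0)\in Z$. Let
$$J(\theta)=\max_{\omega\in\Omega}F(\theta,\omega),\qquad J^*=\inf_\Theta J,\qquad\Delta=J(\theta_0)-J^*.$$
The maximizer $\omega^*(\theta)$ is unique and Lipschitz in $\theta$, and $\nabla J(\theta)=\nabla_\theta F(\theta,\omega^*(\theta))$ (Lin et al., 2020). The constrained slope of $J$ is
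$$|\partial J|(\theta)=\operatorname{dist}\big(0,\nabla J(\theta)+N_\Theta(\theta)\big).$$

**Definition (Descent Length).** With $L$ the smoothness constant of Assumption 3 below, set
$$m(v)=\inf_{\theta\in\Theta}\max\Big\{|\partial J|(\theta),\ \sqrt{L\,|v-J(\theta)|}\Big\},\qquad\Lambda(\varepsilon)=\int_{J^*}^{J(\theta_0)}\frac{dv}{\max\{\varepsilon,m(v)\}}.$$

The number $m(v)$ is the smallest slope found at or near level $v$. Losing height $dv$ at that slope takes distance $dv/m(v)$, which explains the name. The function $\Lambda$ is nonincreasing, and
$$\Lambda(\varepsilon)\le\Delta/\varepsilon.\tag{2}$$
The two sides of (2) are comparable only if a constant fraction of all levels have $m(v)=O(\varepsilon)$.

## 4 A Self-Stopping Single-Timescale Algorithm for NCSC Optimization

Write $G=(\nabla_\theta F,-\nabla_\omega F)$. Let $g(z;\xi)$ be an unbiased estimate of $G(z)$, for example $(\nabla_\theta f,-\nabla_\omega f)$. The state of the algorithm is $S=(z,q,u)$, where $q$ estimates $G(z)$ and $u$ is a proximal center. The pair $z$ follows the saddle point of $F+L\|\theta-u\|^2$. The center moves toward $\theta$ at a fixed speed, whatever the size of the gradient, so that samples are spent per unit of distance travelled.

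Let $\kappa=L/\mu$, and let $G_0$ be any upper bound on $\|\nabla F(z_0)\|$. The parameters are
$$\eta=\frac{\mu}{128L^2},\quad b_0=\lceil5120\kappa^2\rceil,\quad b=\Big\lceil\frac{4\cdot10^8\,\kappa\sigma^2}{\varepsilon^2}\Big\rceil,\quad n_0=\Big\lceil b_0\log\Big(1+\frac{\sqrt{b_0}\,G_0}{\sigma}\Big)\Big\rceil .$$
The numerical constants have not been optimized.

> **Algorithm 1.** One step from $(z,q,u)$ to $(z^+,q^+,u^+)$, with weight $a$ and speed $h$, is:
>
> 1. Set $z^+=\mathcal P_Z\big(z-\eta\,[\,q+2L(\theta-u,0)\,]\big)$ and $y=2L(u-\theta^+)$.
> 2. If $\|y\|\le\varepsilon/2$, call the state $(z,q,u)$ *quiet* and set $u^+=u$. Otherwise set $u^+=u-h\,y/\|y\|$.
> 3. Draw a fresh $\xi$ and set $q^+=g(z^+;\xi)+(1-a)\big(q-g(z;\xi)\big)$.
>
> Start from $(z_0,0,\theta_0)$ and use the following schedule.
>
> **Stage I** ($h=0$). Take $n_0$ steps with $a=4/b_0$. Then take one step with $a=4/j$ for each $j=b_0+1,\dots,b$.
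>
> **Stage II** ($a=4/b$ and $h=\sigma/(4\sqrt\kappa Lb)$). Denote the states of this stage by $S_0,S_1,\dots$. Stop at the first $\tau\ge b$ such that at least half of $S_0,\dots,S_{\tau-1}$ are quiet.
>
> **Stage III** ($h=0$). Return to one of these quiet states, chosen uniformly. Take one step with $a=4/j$ for each $j=b+1,\dots,\lceil\kappa b\rceil$.
>
> From the final state, output $\hat z=z^+$ and $\hat p=q^\theta$.

Each step uses one sample and two gradient evaluations. The primal and dual variables share the step size $\eta$, and the auxiliary center moves at a speed proportional to the momentum weight. There is no batch and no nested loop. Reservoir sampling selects the quiet state with one stored copy of $S$.

### 4.1 Theoretical Results

**Assumptions.** The samples are i.i.d., and $F$ is continuously differentiable near $Z$.

**Assumption 1 (Lower Bound).** $J^*>-\infty$.

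**Assumption 2 (Strong Concavity).** $F(\theta,\cdot)$ is $\mu$-strongly concave on $\Omega$ for each $\theta\in\Theta$.

**Assumption 3 (Mean-Square Smoothness).** For some $L\ge\mu$, $\mathbb E\|g(z;\xi)-g(z';\xi)\|^2\le L^2\|z-z'\|^2$ on $Z$. In particular, $\nabla F$ is $L$-Lipschitz.

**Assumption 4 (Bounded Variance).** $\mathbb Eg(z;\xi)=G(z)$ and $\mathbb E\|g(z;\xi)-G(z)\|^2\le\sigma^2$ on $Z$.

Qiu et al. require every sample gradient to be $L$-Lipschitz, which implies Assumption 3.

**Convergence Metric.** For $z\in Z$ and a primal gradient estimate $p$, let
$$\mathfrak M(z,p)=\operatorname{dist}\big(-p,N_\Theta(\theta)\big)+\|\nabla_\theta F(z)-p\|+L\|\omega-\omega^*(\theta)\|.$$
The metric of Qiu et al. has $\gamma^{-1}\|\theta-\mathcal P_\Theta(\theta-\gamma p)\|$ as its first term. Since $\theta=\mathcal P_\Theta(\theta+\gamma n)$ for all $n\in N_\Theta(\theta)$, our metric dominates theirs for every $\gamma>0$. The triangle inequality also gives $\mathfrak M(z,p)\ge|\partial J|(\theta)$.

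**Convergence Analysis.** The first theorem concerns a prescribed accuracy.

**Theorem 1 (Fixed Accuracy).** Let Assumptions 1–4 hold, and let $0<\varepsilon\le\sigma/\sqrt\kappa$. Algorithm 1 stops almost surely, and $\mathbb E\,\mathfrak M(\hat z,\hat p)\le\varepsilon$. Its number $N$ of samples satisfies
$$\mathbb EN\le C\left(\frac{\kappa^{3/2}L\sigma\,\Lambda(\varepsilon)+\kappa^2\sigma^2}{\varepsilon^2}+\kappa^2\log\Big(1+\frac{G_0}\sigma\Big)\right).\tag{3}$$

A larger $\varepsilon$ is handled by increasing the upper bound $\sigma$.

If no accuracy is prescribed, run Algorithm 1 from $z_0$ with $\varepsilon_k=2^{-k}\sigma/\sqrt\kappa$ for $k=0,1,\dots$ in turn. After $t$ samples, report the latest completed output, or $(z_0,0)$ if there is none. Let $\mathfrak M_t$ be the metric of the reported pair.

**Theorem 2 (Decaying Accuracy).** Under Assumptions 1–4, for every $T\ge1$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathfrak M_t\le C'\inf_{0<\rho\le\varepsilon_0}\Big\{\rho+\frac{1+\Lambda(\rho)}{\rho\,T}\Big\},$$
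where $C'$ depends only on $L,\mu,\sigma,G_0$. The right side is always $O(T^{-1/3})$. It is $O(T^{-1/2})$ when $\Lambda$ is bounded.

**Remark (Comparisons).** By (2), the first term of (3) is at most $C\kappa^{3/2}L\sigma\Delta\varepsilon^{-3}$. The range $\varepsilon\lesssim\sigma/\sqrt\kappa$ is the one in which S. Zhang et al. (2026) show this rate to be optimal.

The variance-reduced method of Qiu et al. does not become faster on easy problems. With additive scalar Gaussian noise, its estimation error obeys $e_{t+1}=(1-c_t)e_t+c_t\xi_{t+1}$ with $c_t\asymp t^{-2/3}$. Its expected metric is then at least of order $t^{-1/3}$, even when $F$ is quadratic.

## 5 Faster Rates for Smooth and Analytic Problems

We now bound the descent length. The conditions in this section enter only the analysis, and the algorithm is unchanged.

### 5.1 Theoretical Results

**Theorem 3 (Descent Length).** Let Assumptions 1–4 hold. In (b) and (c), suppose that $\Theta_1=\{\theta\in\Theta:J(\theta)\le J(\theta_0)+1\}$ is compact.

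(a) Suppose that $|\partial J|(\theta)^2\ge\mu_J\operatorname{dist}(J(\theta),\mathcal C)$ on $\Theta$, for some $\mu_J\in(0,L]$ and a set $\mathcal C$ of $M$ real numbers. Then $\Lambda(\varepsilon)\le4\sqrt{M\Delta/\mu_J}$, in any dimension.

(b) If $J$, extended by $+\infty$ outside $\Theta$, is subanalytic, then $\sup_{\varepsilon>0}\Lambda(\varepsilon)<\infty$.

(c) Suppose that $\Theta$ is a polyhedron and $J$ is the restriction of a function that is $C^k$ near $\Theta$, with $d,k\ge2$. Then
$$\Lambda(\varepsilon)\le C'\big(1+\varepsilon^{-(d-1)/(k-1)}\big).$$
The constant $C'$ depends only on $k,\Theta,L$ and on upper bounds for $\Delta$, for $\operatorname{diam}\Theta_1$, and for the $k$-th derivatives of $J$ on $\operatorname{conv}\Theta_1$.

Thus Algorithm 1 uses $O(\varepsilon^{-2})$ samples in cases (a) and (b). In case (c), its exponent is below 3 as soon as $k>d$.

**Corollary 4 (Nonlinear TD Learning).** In the setting of Section 2, Algorithm 1 attains $\mathbb E\mathfrak M\le\varepsilon$ with the following expected number of samples and gradient evaluations.

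(i) If $V$ is real analytic near $\Theta\times\mathcal X$ and $\Theta$ is semialgebraic, the number is $O(\varepsilon^{-2})$. The constant may depend on the decision process.

(ii) If $V$ is $C^\infty$ near $\Theta\times\mathcal X$ and $\Theta$ is a polytope, the number is $O(\varepsilon^{-2-\iota})$ for every $\iota>0$. The constant depends only on $\iota,V,\Theta,\mathcal X,r_{\max},\mu$, so the bound is uniform over decision processes.

Both parts cover networks of any depth with tanh, sigmoid, softplus or GELU activations and parameters in a box, subject to the condition $K_\theta\succeq\mu I$.

The exponent 2 cannot be lowered for TD learning. With one state, $\beta=0$ and $V_\theta=\theta$, we have $\omega^*(\theta)=\mathbb Er-\theta$. Then $\theta+\omega$ estimates the mean reward to within $\mathfrak M/L$.

For the general lower bound, an *algorithm* is any randomized procedure that draws samples one at a time and evaluates $g$ at no more than $K$ points per sample. The points are chosen before the sample is drawn, and $K$ is arbitrary but fixed.

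**Theorem 5 (Lower Bound).** Let $\kappa\ge8$, $0<\varepsilon\le c\sigma/\sqrt\kappa$ and $\bar\Lambda\ge0$. Consider all unconstrained problems, of any dimension, that satisfy Assumptions 1–4, $\|\nabla F(z_0)\|\le\sigma$ and $\Lambda(\varepsilon)\le\bar\Lambda$. If an algorithm attains $\mathbb E\mathfrak M\le\varepsilon$ on all of them, then its worst-case expected number of samples is at least
$$c\,\frac{\kappa^{3/2}L\sigma\bar\Lambda+\kappa^2\sigma^2}{\varepsilon^2}.$$

On this class, (3) is therefore tight up to a universal constant.

**Remark (Markovian Samples).** Suppose the data form a Markov chain with stationary law $\mathcal D$. Suppose also that, from every state, its law after $t_{\rm mix}$ steps is within $1/4$ of $\mathcal D$ in total variation. After $jt_{\rm mix}$ steps the distance is at most $2^{-j}$. Wait $t_{\rm mix}\lceil\log_2(20i^2)\rceil$ transitions before taking the $i$-th sample.

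Successive maximal couplings make all retained samples equal to an i.i.d. sequence, except with probability $\sum_i(20i^2)^{-1}<0.1$. Let $\bar N$ be the right side of (3). By Markov's inequality, with probability at least $0.7$ the algorithm attains $\mathfrak M\le10\varepsilon$ within $O(t_{\rm mix}\bar N\log\bar N)$ transitions. In Corollary 4(i), this is $\tilde O(t_{\rm mix}\varepsilon^{-2})$ along a single trajectory.

## 6 Proof Outlines

### 6.1 Proof Outline for Theorems 1 and 2

We measure a state by
$$W(S)=\|q-G(z)\|^2+\eta^{-2}\|z^+-z\|^2.$$
One step gives $\mathbb EW^+\le(1-a/2)W+O(a^2\sigma^2+\kappa L^2h^2)$ (Lemma B.1). The motion of the center costs only one factor of $\kappa$, because it perturbs the block in which the regularized problem has curvature $L$. It follows that $y$ estimates $\nabla P(u)$ to within a small multiple of $\varepsilon$, where $P$ is the Moreau envelope of $J$.

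We then reparametrize the values of $P$ by a function $\varphi$ with $\varphi'=1/\max\{\varepsilon,m\}$. Each move of the center lowers $\varphi(P(u))$ by $h/2$, up to an error term. This bounds the expected duration of Stage II by $O(b+\Lambda(\varepsilon)/h)$ (Lemma B.4).

A single quiet state may be caused by noise. The majority rule, together with a maximal inequality, controls this selection effect without a logarithmic loss (Lemma B.5). Stage III supplies the extra dual accuracy. Theorem 2 follows by summing over independent runs.

### 6.2 Proof Outline for Theorems 3 and 5

The descent length is an integral of the measure of the nearly critical values. We bound this measure by the Łojasiewicz inequality or by Yomdin's quantitative Sard theorem.

For the first term of Theorem 5, we apply the quadratic lifting of S. Zhang et al. (2026) to the randomly rotated instance of Arjevani et al. (2023), with initial gap $\varepsilon\bar\Lambda$. The second term comes from testing a Gaussian mean.

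## 7 Conclusions and Future Work

The cost of variance-reduced NCSC optimization is governed by a descent length, and $\Delta/\varepsilon$ is only its largest possible value. One algorithm is optimal for every value of this length, and it solves analytic TD learning at the parametric rate.

Three limitations remain. The constants in Theorem 3(b) and (c) may grow rapidly with the dimension. The first term of Theorem 5 is proved under mean-square smoothness, and not for individually Lipschitz sample gradients. The Markovian bound discards data and loses a logarithm.

# Supplementary Material

## A Preliminaries

### A.1 The Regularized Problem

For $u\in\mathbb R^d$, the function $F+L\|\theta-u\|^2$ is $L$-strongly convex in $\theta$ and $\mu$-strongly concave in $\omega$. Its saddle operator
$$A_u(z)=G(z)+2L(\theta-u,0)$$
is $3L$-Lipschitz and satisfies
$$\langle A_u(z)-A_u(z'),z-z'\rangle\ge L\|\theta-\theta'\|^2+\mu\|\omega-\omega'\|^2.\tag{4}$$
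Hence there is a unique saddle point $\bar z(u)=(\bar\theta(u),\bar\omega(u))$, characterized by $0\in A_u(\bar z)+N_Z(\bar z)$. It satisfies $\bar\omega(u)=\omega^*(\bar\theta(u))$, and $\bar\theta(u)$ attains the minimum in
$$P(u)=\min_{\theta\in\Theta}\big\{J(\theta)+L\|\theta-u\|^2\big\}.$$
Clearly $P\ge J^*$ and $P(\theta_0)\le J(\theta_0)$.

**Lemma A.1.** The gradient $\nabla P(u)=2L(u-\bar\theta(u))$ exists and is $2L$-Lipschitz. Moreover, $m(P(u))\le\|\nabla P(u)\|$.

*Proof.* The first claim is standard. Write $\bar\theta=\bar\theta(u)$ and $\bar\theta'=\bar\theta(u')$. The two optimality conditions and (4) give
$$\|\bar\theta-\bar\theta'\|^2\le2\langle u-u',\bar\theta-\bar\theta'\rangle,$$
so $u\mapsto u-\bar\theta(u)$ is nonexpansive. Using $\bar\theta$ as a candidate in $P(u')$ gives
$$P(u')\le P(u)+2L\langle u-\bar\theta,u'-u\rangle+L\|u'-u\|^2.$$
This inequality and the one with $u,u'$ exchanged identify the gradient.

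Optimality also gives $\nabla P(u)\in\nabla J(\bar\theta)+N_\Theta(\bar\theta)$, so $|\partial J|(\bar\theta)\le\|\nabla P(u)\|$. Finally, $L|P(u)-J(\bar\theta)|=\|\nabla P(u)\|^2/4$. Take $\theta=\bar\theta$ in the definition of $m$. ∎

### A.2 Supporting Lemmas

We use three published results.

**Lemma A.2 (Bolte et al., 2007, Theorem 3.1).** Let $\psi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be subanalytic, with closed domain, and continuous on its domain. Let $\partial\psi$ be its limiting subdifferential, and suppose $0\in\partial\psi(x_0)$. Then there are $c_0>0$ and $\vartheta\in[1/2,1)$ such that
$$\operatorname{dist}(0,\partial\psi(x))\ge c_0|\psi(x)-\psi(x_0)|^\vartheta$$
for all $x$ in the domain near $x_0$.

**Lemma A.3 (Yomdin, 1983; Yomdin and Comte, 2004, Chapter 1).** Let $\pi$ be a polynomial of degree at most $k$ on a ball of radius $\ell$ in $\mathbb R^d$. Its values at the points of the ball where $\|\nabla\pi\|\le\rho$ can be covered by $C(d,k)$ intervals of length $\rho\ell$.

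**Lemma A.4 (Arjevani et al., 2023, construction of Section 4).** There is a universal $c_\star\ge1$ with the following property. For all integers $n\ge8$ and $K\ge1$, and all $p\in(0,1]$, there is a random function $H$ on a Euclidean space, with an unbiased gradient oracle $g_H$. Every realization satisfies:

- $H(0)-\inf H\le c_\star n$ and $\|\nabla H(0)\|\le c_\star$;
- $\nabla H$ is $c_\star$-Lipschitz;
- the variance of $g_H$ is at most $c_\star^2/p$;
- $\mathbb E\|g_H(x;\xi)-g_H(x';\xi)\|^2\le c_\star^2\|x-x'\|^2/p$.

For any randomized algorithm with $K$ queries per sample, with probability at least $1/2$, all queries in the first $n/(4p)$ rounds satisfy $\|\nabla H\|\ge1/2$.

## B Proofs for Algorithm 1

For a state $S=(z,q,u)$, write $e=q-G(z)$ and $w=z^+-z$. Then $W=\|e\|^2+\|w\|^2/\eta^2$. The quantities $z^+$, $y$ and $W$ are functions of $S$. Put
$$\lambda=\eta\mu=\frac1{128\kappa^2},\qquad\text{so that}\qquad\eta^2L^2=\frac{\lambda}{128}.$$
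Every weight used by the algorithm satisfies $a\le4/b_0\le\lambda/10$.

**Lemma B.1.** For a step with $0<a\le\lambda/10$ and speed $h\ge0$, the next state satisfies
$$\mathbb E[W^+\mid S]\le(1-a/2)W+4a^2\sigma^2+524\,\kappa L^2h^2.$$

*Proof.* All expectations are conditional on $S$. Let $\tilde g(z)=g(z;\xi)-G(z)$. The new error is $e^+=(1-a)e+\zeta$, where
$$\zeta=\tilde g(z^+)-\tilde g(z)+a\tilde g(z),\qquad\mathbb E\zeta=0,\qquad\mathbb E\|\zeta\|^2\le2L^2\|w\|^2+2a^2\sigma^2.$$
Therefore
$$\mathbb E\|e^+\|^2\le(1-a)\|e\|^2+2L^2\|w\|^2+2a^2\sigma^2.\tag{5}$$

The new increment is
$$w^+=\mathcal P_Z\big(z^+-\eta(A_{u^+}(z^+)+e^+)\big)-\mathcal P_Z\big(z-\eta(A_u(z)+e)\big).$$
Projections are nonexpansive, so $\|w^+\|\le\|w-\eta D-\eta\zeta\|$, where
$$D=A_u(z^+)-A_u(z)-2L(u^+-u,0)-ae.$$
The vector $D$ does not depend on $\xi$, and
$$\|D\|^2\le27L^2\|w\|^2+12L^2h^2+3a^2\|e\|^2.$$
By (4),
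$$2\langle w,D\rangle\ge2L\|w^\theta\|^2+2\mu\|w^\omega\|^2-4Lh\|w^\theta\|-2a\|e\|\|w\|.$$
Now use $4Lh\|w^\theta\|\le L\|w^\theta\|^2+4Lh^2$ and $2a\|e\|\|w\|\le\frac\mu4\|w\|^2+\frac{4a^2}\mu\|e\|^2$. Since $L\ge\mu$, we get
$$2\langle w,D\rangle\ge\tfrac34\mu\|w\|^2-4Lh^2-4a^2\|e\|^2/\mu.$$
Expanding the square and dividing by $\eta^2$ gives
$$\frac{\mathbb E\|w^+\|^2}{\eta^2}\le\Big(1-\frac{3\lambda}4+\frac{29\lambda}{128}\Big)\frac{\|w\|^2}{\eta^2}+\Big(\frac4\lambda+3\Big)a^2\|e\|^2+(512\kappa+12)L^2h^2+2a^2\sigma^2.$$

Add (5). The coefficient of $\|w\|^2/\eta^2$ becomes $1-65\lambda/128\le1-a/2$. The coefficient of $\|e\|^2$ is at most $1-a+5a^2/\lambda\le1-a/2$. ∎

**Lemma B.2.** Every state satisfies
$$\|y-\nabla P(u)\|\le3\sqrt{\kappa W},\qquad\mathfrak M(z^+,q^\theta)\le\|\nabla P(u)\|+9\kappa\sqrt W.$$

*Proof.* The optimality condition for the projection gives
$$\Gamma:=A_u(z^+)-A_u(z)-e-w/\eta\ \in\ A_u(z^+)+N_Z(z^+).$$
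Moreover,
$$\|\Gamma\|\le\|e\|+(1+3\eta L)\|w\|/\eta\le\tfrac32\sqrt W.$$
By (4) and the monotonicity of $N_Z$,
$$L\|\theta^+-\bar\theta(u)\|^2+\mu\|\omega^+-\bar\omega(u)\|^2\le\|\Gamma\|\,\|z^+-\bar z(u)\|.$$
This gives first $\|z^+-\bar z(u)\|\le\|\Gamma\|/\mu$, and then $L\|\theta^+-\bar\theta(u)\|^2\le\|\Gamma\|^2/\mu$. Since $y-\nabla P(u)=2L(\bar\theta(u)-\theta^+)$, the first claim follows.

We bound the three terms of $\mathfrak M$ in turn. First,
$$\|q^\theta-\nabla_\theta F(z^+)\|\le\|e\|+L\|w\|\le\tfrac32\sqrt W.$$
Second, $\Gamma^\theta+y-\nabla_\theta F(z^+)\in N_\Theta(\theta^+)$, so
$$\operatorname{dist}(-q^\theta,N_\Theta(\theta^+))\le3\sqrt W+\|y\|\le\|\nabla P(u)\|+(3+3\sqrt\kappa)\sqrt W.$$
Third, $\Gamma^\omega\in-\nabla_\omega F(z^+)+N_\Omega(\omega^+)$. Strong concavity then gives
$$L\|\omega^+-\omega^*(\theta^+)\|\le\kappa\|\Gamma\|\le\tfrac32\kappa\sqrt W.$$
Adding the three bounds proves the second claim. ∎

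From now on, let
$$\delta=\frac{10\sigma}{\sqrt b},\qquad\text{so that}\qquad\sqrt\kappa\,\delta\le\frac{\varepsilon}{2000}.$$
For the analysis, continue Stage II forever, and give Stage III its own independent samples. Let $W_t=W(S_t)$, and let $\mathcal F_t$ be the history up to $S_t$.

**Lemma B.3.** Let $b_0\le j_0\le j_1$. From any given state, the steps with $h=0$ and $a=4/j$ for $j=j_0+1,\dots,j_1$ give
$$\mathbb EW_{\rm end}\le(j_0/j_1)^2W_{\rm start}+64\sigma^2/j_1.\tag{6}$$
In Stage II, for every $t\ge0$,
$$\mathbb EW_t\le\delta^2,\qquad\mathbb E[W_{t+1}\mid\mathcal F_t]\le(1-2/b)W_t+2\delta^2/b.\tag{7}$$

*Proof.* For $a=4/j$ and $h=0$, Lemma B.1 gives
$$j(j-1)\,\mathbb EW^+\le(j-1)(j-2)\,\mathbb EW+64\sigma^2.$$
Summing over $j$ proves (6).

The initial state has $w=0$, so its value of $W$ is at most $G_0^2$. After the first $n_0$ steps,
$$\mathbb EW\le e^{-2n_0/b_0}G_0^2+32\sigma^2/b_0\le33\sigma^2/b_0.$$
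The condition $\varepsilon\le\sigma/\sqrt\kappa$ ensures $b\ge b_0$. So (6) gives $\mathbb EW_0\le97\sigma^2/b\le\delta^2$.

In Stage II, the additive term in Lemma B.1 is $(64+524/16)\sigma^2/b^2\le\delta^2/b$. This proves the recursion in (7). The bound on $\mathbb EW_t$ follows by induction. ∎

**Lemma B.4.** With $h$ the speed of Stage II, $\mathbb E\tau\le3b+8\Lambda(\varepsilon)/h$.

*Proof.* The function $m$ is continuous, because $|m(v)-m(v')|\le\sqrt{L|v-v'|}$. Hence
$$\varphi(v)=\int_{J^*}^v\frac{dv'}{\max\{\varepsilon,m(v')\}}$$
is $C^1$. We have $\varphi(P(u))\ge0$ for all $u$. The center does not move in Stage I, so $u_0=\theta_0$ and $\varphi(P(u_0))\le\Lambda(\varepsilon)$.

Suppose $S_t$ is not quiet, and let $u$ lie on the segment $[u_t,u_{t+1}]$. Since $2Lh\le\delta$, Lemmas A.1 and B.2 give
$$\|\nabla P(u)-y_t\|\le\chi_t:=3\sqrt{\kappa W_t}+\delta.$$
By Lemma A.1, $m(P(u))\le\|y_t\|+\chi_t$. Also $\varepsilon<2\|y_t\|$. Therefore
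$$\frac1{2(\|y_t\|+\chi_t)}\le\varphi'(P(u))\le\frac1\varepsilon.$$
The derivative of $\varphi\circ P$ at $u$ in the direction $-y_t/\|y_t\|$ is thus at most
$$-\varphi'(P(u))\,(\|y_t\|+\chi_t)+2\chi_t\,\varphi'(P(u))\le-\frac12+\frac{2\chi_t}\varepsilon.$$
Integrate along the segment and sum over time. The center does not move at quiet states. So the number $n_T$ of non-quiet states among $S_0,\dots,S_{T-1}$ satisfies, on every sample path,
$$n_T\le\frac{2\Lambda(\varepsilon)}h+\frac4\varepsilon\sum_{t<T}\chi_t.\tag{8}$$

Fix an integer $n$ and take $T=\min\{\tau,n\}$. If $T>b$, the stopping test failed at time $T-1$, so $n_T>(T-1)/2$. In all cases, $T\le b+2n_T$.

The event $\{t<T\}$ belongs to $\mathcal F_t$. Multiply the recursion in (7) by its indicator, sum over $t$, and take expectations. This gives
$$\mathbb E\sum_{t<T}W_t\le\delta^2(\mathbb ET+b/2).$$
Since $\sqrt{W_t}\le(W_t/\delta+\delta)/2$, it follows that
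$$\mathbb E\sum_{t<T}\chi_t\le4\sqrt\kappa\,\delta\,(\mathbb ET+b)\le\frac\varepsilon{16}(\mathbb ET+b).$$
Combining this with (8),
$$\mathbb ET\le b+4\Lambda(\varepsilon)/h+\tfrac12(\mathbb ET+b).$$
Rearrange and let $n\to\infty$. ∎

**Lemma B.5.** $\displaystyle\mathbb E\sup_{T\ge b}\frac1T\sum_{t<T}\sqrt{W_t}\le32\delta$.

*Proof.* Iterating (7) gives $\mathbb E[W_{t+b}\mid\mathcal F_t]\le W_t/4+\delta^2$. Fix $i\in\{0,\dots,b-1\}$ and put $X_k=\sqrt{W_{i+kb}}$. For $k\ge1$, put
$$Y_k=X_k-\mathbb E[X_k\mid\mathcal F_{i+(k-1)b}].$$
These are martingale differences with $\mathbb EY_k^2\le\delta^2$. By Jensen's inequality, $X_k\le X_{k-1}/2+\delta+Y_k$. Summing gives
$$\sum_{k<n}X_k\le2\Big(X_0+n\delta+\sum_{k=1}^{n-1}Y_k\Big).$$

The martingale $M_n=\sum_{k=1}^nY_k/k$ satisfies $\mathbb EM_n^2\le\pi^2\delta^2/6$. Doob's inequality gives $\mathbb E\sup_n|M_n|\le3\delta$. Summation by parts gives $|\sum_{k=1}^nY_k|\le2n\sup_j|M_j|$. Consequently
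$$\mathbb E\sup_{n\ge1}\frac1n\sum_{k<n}X_k\le2(\delta+\delta+6\delta)=16\delta.$$

For $T\ge b$, let $n=\lceil T/b\rceil\le2T/b$. Then
$$\frac1T\sum_{t<T}\sqrt{W_t}\le\frac2b\sum_{i=0}^{b-1}\frac1n\sum_{k<n}\sqrt{W_{i+kb}}.$$
Take suprema and expectations. ∎

### B.1 Proof of Theorem 1

By Lemma B.4, $\tau$ is almost surely finite, and
$$\mathbb EN\le n_0+\lceil\kappa b\rceil+3b+32\sqrt\kappa\,Lb\,\Lambda(\varepsilon)/\sigma.$$
Here $b\le C\kappa\sigma^2/\varepsilon^2$ and
$$n_0\le C\kappa^2\big(\log(2\kappa)+\log(1+G_0/\sigma)\big).$$
Since $\log(2\kappa)\le\kappa\le\sigma^2/\varepsilon^2$, this proves (3).

Let $S_{\hat t}$ be the selected quiet state. At least $\tau/2$ states are quiet, so Lemma B.5 gives
$$\mathbb E\sqrt{W_{\hat t}}\le\mathbb E\Big[\frac2\tau\sum_{t<\tau}\sqrt{W_t}\Big]\le64\delta.$$
Since $\|y_{\hat t}\|\le\varepsilon/2$, Lemma B.2 gives
$$\mathbb E\|\nabla P(u_{\hat t})\|\le\varepsilon/2+192\sqrt\kappa\,\delta.$$

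Stage III keeps the center $u_{\hat t}$ and uses fresh samples. Apply (6) conditionally on $S_{\hat t}$, with $j_0=b$ and $j_1=\lceil\kappa b\rceil$. Jensen's inequality yields
$$\mathbb E\sqrt{W_{\rm end}}\le64\delta/\kappa+\delta/\sqrt\kappa.$$
The second bound of Lemma B.2 now gives
$$\mathbb E\,\mathfrak M(\hat z,\hat p)\le\varepsilon/2+(192+576+9)\sqrt\kappa\,\delta\le\varepsilon.\qquad∎$$

### B.2 Proof of Theorem 2

Let $N_k$ be the length of run $k$, and let $\mathfrak M^{(k)}$ be the metric of its output. Theorem 1 gives
$$\mathbb E\mathfrak M^{(k)}\le\varepsilon_k,\qquad\mathbb EN_k\le C'(1+\Lambda(\varepsilon_k))\,\varepsilon_k^{-2}.$$
Output $k$ is reported for $N_{k+1}$ steps, and $N_{k+1}$ is independent of $\mathfrak M^{(k)}$. Strong concavity gives $\mathfrak M(z_0,0)\le2\kappa G_0$. Thus
$$\sum_{t<T}\mathbb E\mathfrak M_t\le2\kappa G_0\,\mathbb EN_0+\sum_{k\ge0}\varepsilon_k\min\{\mathbb EN_{k+1},T\}.$$

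Given $\rho\le\varepsilon_0$, choose $j$ with $\varepsilon_{j+1}<\rho\le\varepsilon_j$. The terms with $k\ge j$ sum to at most $4\rho T$. Since $\Lambda$ is nonincreasing, the remaining terms are bounded by a geometric series with sum at most $C'(1+\Lambda(\rho))/\rho$. This proves the displayed bound. The two rates follow from (2) with $\rho=\varepsilon_0T^{-1/3}$, and from $\rho=\varepsilon_0T^{-1/2}$. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 3

Let $\mathcal V(\rho)$ be the Lebesgue measure of $\{v\in[J^*,J(\theta_0)]:m(v)<\rho\}$. Then $\mathcal V\le\Delta$, and Fubini's theorem gives
$$\Lambda(\varepsilon)=\int_\varepsilon^\infty\mathcal V(\rho)\,\rho^{-2}\,d\rho.\tag{9}$$

**(a)** A maximum is at least the average, so
$$m(v)^2\ge\tfrac12\inf_\theta\big\{\mu_J\operatorname{dist}(J(\theta),\mathcal C)+L|v-J(\theta)|\big\}\ge\tfrac12\mu_J\operatorname{dist}(v,\mathcal C).$$
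Hence $\mathcal V(\rho)\le\min\{\Delta,4M\rho^2/\mu_J\}$. Substituting in (9) gives the claim.

**(b)** The limiting subdifferential of the extended function is $\nabla J+N_\Theta$. This map has a closed graph, so $|\partial J|$ is lower semicontinuous.

Each $x\in\Theta_1$ has a neighborhood in $\Theta$ on which $|J-J(x)|\le1$ and
$$|\partial J|\ge c_x|J-J(x)|^{\vartheta_x},$$
for some $c_x>0$ and $\vartheta_x\in[1/2,1)$. At critical points this is Lemma A.2. At other points it follows from lower semicontinuity. A finite subcover yields a finite set $\mathcal C$ and constants $c_1>0$, $\vartheta\in[1/2,1)$ with
$$|\partial J|(\theta)\ge c_1\operatorname{dist}(J(\theta),\mathcal C)^\vartheta\qquad\text{on }\Theta_1.$$

Fix $v\in[J^*,J(\theta_0)]$ and let $\ell=\min\{1,\operatorname{dist}(v,\mathcal C)\}$. For each $\theta\in\Theta$ there are two cases. If $|v-J(\theta)|\ge\ell/2$, then $\sqrt{L|v-J(\theta)|}\ge\sqrt{L\ell/2}$. Otherwise $\theta\in\Theta_1$ and $|\partial J|(\theta)\ge c_1(\ell/2)^\vartheta$.

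Thus $m(v)\ge c_2\ell^\vartheta$ for some $c_2>0$ independent of $v$. Since $\mathcal C$ is finite and $\vartheta<1$, the function $1/m$ is integrable on $[J^*,J(\theta_0)]$.

**(c)** Constants in this part depend on the quantities listed in the theorem. Let $\rho\le\min\{1,\sqrt L\}$ and $\ell=\rho^{1/(k-1)}$, so that $\rho\le\ell\le1$.

Suppose $v\le J(\theta_0)$ and $m(v)<\rho$. Then some $\theta\in\Theta_1$ has $|\partial J|(\theta)<\rho$ and $|v-J(\theta)|<\rho^2/L$. This point lies in the relative interior of a face $E$ of $\Theta$. The normal cone there is orthogonal to $E$, so the gradient of $J$ along $E$ has norm less than $\rho$.

For each face $E$, cover $E\cap\Theta_1$ by $O(\ell^{-d})$ cubes of side $\ell$ in the affine hull of $E$. In each cube, let $\pi$ be the Taylor polynomial of $J|_E$ of degree $k-1$ at a point of $E\cap\Theta_1$. On the part of $E\cap\Theta_1$ in that cube,
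$$|J-\pi|=O(\ell^k)=O(\rho\ell),\qquad\|\nabla(J|_E)-\nabla\pi\|=O(\ell^{k-1})=O(\rho).$$
So the points $\theta$ above satisfy $\|\nabla\pi(\theta)\|=O(\rho)$. By Lemma A.3, the corresponding levels $v$ lie in $O(1)$ intervals per cube. Each interval has length $O(\rho\ell+\rho^2)=O(\rho\ell)$. A vertex contributes one such interval.

There are finitely many faces, so
$$\mathcal V(\rho)=O(\rho\,\ell^{1-d})=O\big(\rho^{1-(d-1)/(k-1)}\big).$$
Use this in (9), together with $\mathcal V\le\Delta$ for larger $\rho$. ∎

### C.2 Proof of Corollary 4

The set $\Theta\times\Omega\times\mathcal X$ is compact and the rewards are bounded. So the sample gradients are bounded and Lipschitz, with constants depending only on $V,\Theta,\mathcal X,r_{\max},\mu$. Also $\nabla^2_{\omega\omega}F=-K_\theta\preceq-\mu I$ and $J\ge0$. Hence Assumptions 1–4 hold.

(i) By compactness, $V$ has a bounded holomorphic extension to a complex neighborhood of $\Theta\times\mathcal X$. Expectations of uniformly bounded holomorphic functions are holomorphic. Thus $B_\theta$ and $K_\theta$ are analytic near $\Theta$, whatever the law of the transitions. So is $J=\frac12B_\theta^\top K_\theta^{-1}B_\theta$. Its restriction to the compact semialgebraic set $\Theta$ is subanalytic. Apply Theorem 3(b) and Theorem 1.

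(ii) For each $k$, the derivatives of $B_\theta$, $K_\theta$ and $K_\theta^{-1}$ up to order $k$ are bounded on $\Theta$ in terms of $k,V,\Theta,\mathcal X,r_{\max},\mu$. The same is then true of $J$. We may assume $d\ge2$, by adding a coordinate fixed at zero in the bound on $\Lambda$. Choose $k\ge2$ with $(d-1)/(k-1)\le\iota$, and apply Theorem 3(c) and Theorem 1. ∎

### C.3 Proof of Theorem 5

Let $\bar N$ be the worst-case expected number of samples, and take $z_0=0$.

**The second term.** Let $r=8\varepsilon/L$ and
$$F_\pm(\theta,\omega)=-\tfrac\mu2(\omega\mp r)^2\qquad\text{on }\mathbb R\times\mathbb R,$$
with additive $N(0,\sigma^2)$ noise in the dual gradient. Both problems lie in the class, and they have $\Lambda=0$. Each sample reveals one draw from $N(\pm\mu r,\sigma^2)$.

Since $\mathbb E|\hat\omega\mp r|\le r/8$, the sign of $\hat\omega$ is wrong with probability at most $1/8$. Truncating the algorithm at $\lfloor8\bar N\rfloor$ samples gives a test with error at most $1/4$ under each hypothesis. The two sample laws are therefore at total variation distance at least $1/2$. Pinsker's inequality gives
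$$8\bar N\cdot\frac{2\mu^2r^2}{\sigma^2}\ge\frac12,\qquad\text{that is,}\qquad\bar N\ge\frac{\kappa^2\sigma^2}{2048\,\varepsilon^2}.$$

**The first term.** Take the constant in the theorem so small that $\varepsilon\le\sigma/(12c_\star\sqrt\kappa)$. Set
$$\rho=\frac{48\varepsilon}{\sqrt\kappa},\qquad\ell=\frac{4\sigma}L,\qquad p=\Big(\frac{c_\star\rho}\sigma\Big)^2\le1,\qquad n=\Big\lfloor\frac{\sqrt\kappa\,L\bar\Lambda}{384\,c_\star\sigma}\Big\rfloor.$$
If $n<8$, the first term is $O(\kappa\sigma^2/\varepsilon^2)$ and is covered by the bound above. Otherwise take $H$ from Lemma A.4, and let $\tilde H(\omega)=\rho\ell\,H(\omega/\ell)$ with the correspondingly scaled oracle. Then $\nabla\tilde H$ is $\mu$-Lipschitz and $\|\nabla\tilde H(0)\|\le\sigma$. The oracle has variance at most $\sigma^2$ and mean-square smoothness constant at most $L/4$.

With $\alpha=\sqrt\kappa/2$, define
$$F(\theta,\omega)=\tilde H(\omega)-\mu\|\omega-\alpha\theta\|^2,$$
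and evaluate the gradient of the quadratic exactly. That gradient has Lipschitz constant $2\mu(1+\alpha^2)\le3L/4$. So Assumptions 2–4 hold.

Next, $J(\theta)\ge\tilde H(\alpha\theta)\ge\inf\tilde H$, which gives Assumption 1. Smoothness of $\tilde H$ gives
$$J(0)\le\tilde H(0)+\frac{\|\nabla\tilde H(0)\|^2}{2\mu}\le\tilde H(0)+\big(\tilde H(0)-\inf\tilde H\big).$$
Hence $\Delta\le2c_\star n\rho\ell\le\varepsilon\bar\Lambda$. By (2), every realization of $F$ lies in the class.

At $\omega^*=\omega^*(\theta)$ we have $\nabla\tilde H(\omega^*)=2\mu(\omega^*-\alpha\theta)$ and $\nabla J(\theta)=2\mu\alpha(\omega^*-\alpha\theta)$. Therefore
$$\|\nabla\tilde H(\alpha\theta)\|\le3\mu\|\omega^*-\alpha\theta\|=\frac3{\sqrt\kappa}\|\nabla J(\theta)\|.\tag{10}$$

Simulate the algorithm with the oracle for $H$, and append one query at $\alpha\hat\theta/\ell$. With probability at least $3/4$, this query occurs by round $4\bar N+1$. Suppose $4\bar N+1\le n/(4p)$. Then Lemma A.4 and (10) show that, with probability at least $1/4$,
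$$\mathfrak M\ge\|\nabla J(\hat\theta)\|\ge\sqrt\kappa\,\rho/6=8\varepsilon.$$
This contradicts $\mathbb E\mathfrak M\le\varepsilon$. Hence $4\bar N+1>n/(4p)$. Since $n\ge8$,
$$\bar N\ge\frac n{32p}\ge c\,\frac{\kappa^{3/2}L\sigma\bar\Lambda}{\varepsilon^2}.$$
Averaging the two lower bounds completes the proof. ∎
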